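# Minimax trace regression with heavy-tailed conditional error scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study low-rank trace regression with conditionally centered errors whose conditional $(1+\delta)$-th moments are finite but may vary arbitrarily with the covariates. For atomless, well-conditioned sub-Gaussian designs, we determine the minimax Frobenius error, up to constants, for every known convex family of distributions of the conditional error scale. Here the scale is floored, and the estimation error capped, at a baseline noise level. The lower bound hides a shift of the mean by passing it through all magnitudes of the noise. The matching estimator uses a mixture of Huber scores and is not claimed to be computationally efficient. If only the mean of the scale is bounded, the minimax error for a $d_1\times d_2$ matrix of rank $r$ is of order $1/\log\{n/(r(d_1+d_2))\}$ at fixed confidence. On this class, penalized Huber regression with a deterministic robustification parameter is not uniformly consistent, even for Gaussian designs of fixed dimension. Under finiteness of the conditional moments alone, no estimator is consistent for every distribution.

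*MSC:* 62J05, 62C20, 62H12

*Keywords:* Huber trace regression; Heteroscedasticity; Minimax lower bound; Low rank; Increasing concave order

## 1. Introduction

Regression errors can be heavy-tailed for two reasons. The error distribution at a given covariate value may have heavy tails, or its scale may be very large at a small fraction of the covariate values. For asymmetric errors, the cost of the first phenomenon is well understood. This paper determines the cost of the two together.

The usual remedy for heavy tails is the loss of Huber [12] with a robustification parameter that grows with the sample size [7,19]. For mean estimation with a bounded $(1+\delta)$-th moment, $0<\delta\le1$, the optimal exponent is $\delta/(1+\delta)$ [5]. Sun et al. [19] obtained this exponent in linear regression. Tajdini et al. [20] recently proved matching bounds, including the dependence on dimension and confidence, when the conditional moment is uniformly bounded. Li and Neykov [13] treated star-shaped classes, including low-rank matrices, under contamination and a uniformly bounded conditional variance. The bounds of [1,19] allow unequal error moments and depend on their average. Finer dependence on the individual variances has been studied for a common mean [3,11], but with symmetric noise, for which truncation about the mean creates no bias.

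With matrix covariates, the model is

$$Y_i=\langle X_i,\Theta^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\Theta^*\in\mathbb R^{d_1\times d_2}$ has rank at most $r$. Tan et al. [21] combined the Huber loss with a nonconvex spectral penalty. Under restricted strong convexity, they obtained the Frobenius rate

$$\sqrt r\,\{(d_1+d_2)/n\}^{\min\{\delta/(1+\delta),\,1/2\}}.\tag{2}$$

Their assumption on the errors is unusually weak. Besides conditional centering, it asks only that $\nu(X)=\mathbb E[|\varepsilon|^{1+\delta}\mid X]$ be finite almost surely. The size of $\nu(X)$ enters their proof through the average $\nu_\delta=n^{-1}\sum_i\nu(X_i)$, which is treated as a constant. This average may be dominated by a few observations, and it may diverge with $n$. We ask how far the dependence on $\nu_\delta$ can be improved, and what can be achieved under the assumption as stated.

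For atomless, well-conditioned sub-Gaussian designs, our answers are as follows.

1. We prove a minimax lower bound for every distribution of the scale $S=\max\{1,\nu(X)^{1/(1+\delta)}\}$. For every known convex family of such distributions, the bound is attained up to constants whenever it is below a small constant. For a single distribution and $\delta\le1$, the correct replacement for $\nu_\delta$ is an optimally trimmed mean.
2. Under a constraint $\mathbb E\Psi(S)\le2$, with $\Psi$ of regular growth, uniform consistency is possible exactly when $\int_1^\infty\Psi(x)x^{-2}dx=\infty$. This includes classes that contain non-integrable errors.
3. Under $\mathbb ES\le2$ the optimal rate is logarithmic. For Gaussian designs with $n\ge d_1d_2\ge2$, no deterministic robustification parameter makes the estimator of [21] uniformly consistent on this class.
4. With no restriction on $S$, every estimator is inconsistent under some fixed distribution.

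The main new ingredient is the lower bound. The classical construction [5] moves the mean with one rare, large value of the error. Ours relays the shift through a continuum of magnitudes, and uses Strassen's theorem to distribute the required moments over an arbitrary scale distribution.

Section 2 states the minimax bounds. Section 3 gives their consequences and the two negative examples, and Section 4 concludes. All proofs are in Appendix A.

## 2. Methodology and main results

### 2.1. Notations

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_j(\cdot)$ for singular values, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The minimum and maximum of $a,b$ are $a\wedge b$ and $a\vee b$. The point mass at $y$ is $\mathsf D_y$, and KL is the Kullback–Leibler divergence. The letter $V$ denotes a uniform variable on $(0,1)$. Throughout,

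$$\delta>0,\qquad p=1+\delta,\qquad q=p/\delta,\qquad d_r=r(d_1+d_2),\qquad \tau=\frac{d_r+u}{n},$$

where $1\le r\le d_1\wedge d_2$ and $e^{-u}$ is the permitted failure probability. We assume $u\ge2$ and $\tau\le1$. Unless stated otherwise, the constants $c,C,c_0,\dots$ and those implicit in $\asymp$ depend only on $\delta$ and the constants in (C2)–(C3) below.

### 2.2. Methodology and main results

The pairs $(X_i,Y_i)$ in (1) are independent copies of $(X,Y)$. We use the following conditions, the first three of which are those of [21].

**(C1)** Almost surely, the conditional law of $\varepsilon$ given $X$ has mean zero and a finite $p$-th absolute moment $\nu(X)$.

**(C2)** For all $B$, $\rho_l\|B\|_F^2\le\mathbb E\langle X,B\rangle^2\le\rho_u\|B\|_F^2$, where $\rho_l>0$.

**(C3)** For all $B$, $\|\langle X,B\rangle\|_{\psi_2}\le K_X\|B\|_F$.

**(C4)** The law of $X$ has no atoms.

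The *conditional scale* is $S=1\vee\nu(X)^{1/p}$. The floor $1$ is a baseline noise level, and rescaling $Y$ replaces it by any positive number. A *profile* is a probability law $F$ on $[1,\infty)$. Its upper quantile function is $s_F(v)=\inf\{x\ge1:F((x,\infty))\le v\}$, so that $s_F(V)\sim F$.

Fix the law of $X$. For a nonempty family $\mathcal F$ of profiles, let $\mathcal P(\mathcal F)$ consist of the laws satisfying (1) and (C1) for which $\operatorname{rank}\Theta^*\le r$ and $S$ is stochastically dominated by some $F\in\mathcal F$. The minimax error is

$$\mathfrak M(\mathcal F)=\inf\Big\{\varrho:\ \text{some estimator }\hat\Theta\text{ has }\sup_{P\in\mathcal P(\mathcal F)}P^{\otimes n}(\|\hat\Theta-\Theta^*\|_F>\varrho)\le e^{-u}\Big\}.$$

The estimator may depend on $\mathcal F$, $r$, $u$, $\delta$ and the design law. It does not know the function $\nu$.

Write $\mathbb E_F$ for expectation with $S\sim F$, and define

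$$b_F(\alpha)=\alpha^{-\delta}\,\mathbb E_F(S\wedge\alpha)^{p},\qquad v_F(\alpha)=\sqrt{\tau\,\mathbb E_F(S\wedge\alpha)^2}+\tau\alpha .$$

These measure the bias and the stochastic error of truncation at level $\alpha$. Put

$$\mathcal E_F=b_F+v_F,\qquad \Phi(F)=\inf_{\alpha\ge1}\mathcal E_F(\alpha),\qquad \Phi(\mathcal F)=\sup_{F\in\mathcal F}\Phi(F).\tag{3}$$

Note that $\sqrt\tau\le\Phi(F)\le\mathcal E_F(1)\le3$.

The following proposition shows that a conditional mean of order $\Phi(F)$ can be hidden at an information cost of order $\tau$ per observation.

**Proposition 1.** *Let $F$ be a profile, and put*

$$\kappa=\frac1{20q},\qquad\varphi=\frac{\Phi(F)}3,\qquad t=\kappa\varphi,\qquad k(\mu)=1\vee\lceil|\mu|/t\rceil .$$

*Let $G_k$ be the law of $s_F(e^{-pqk}V)$. There are a constant $C_1\ge1$, depending only on $\delta$, and a Markov kernel $K(\mu,s;\cdot)$ from $\mathbb R\times[1,\infty)$ to $\mathbb R$ with the following properties.*

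*(i) The law $K(\mu,s;\cdot)$ has mean $\mu$, and $\int|y-\mu|^pK(\mu,s;dy)\le(C_1s)^p$.*

*(ii) The mixtures $\bar K_\mu=\int K(\mu,s;\cdot)\,G_{k(\mu)}(ds)$ satisfy*

$$\mathrm{KL}(\bar K_\mu\,\|\,\bar K_0)\le e^{C_1k(\mu)}\,\tau\mu^2/\varphi^2\qquad\text{for all }\mu\in\mathbb R .$$

**Remark 1.** The construction starts from the density $t/y^2$ on $1\le|y|\le A$, for a suitable cutoff $A$. Pairing $-z$ with $z$ splits it into centered pieces. Pairing $-z$ with $e^{\mu/t}z$ also gives centered pieces, but it frees mass with first moment $\mu$ at the lower end and requires a correction only at the upper end. Logarithmic effects of this kind are known for the centers of the Cauchy law [14] and in Davis's description of rearrangements of $H^1$ functions [4].

The new pairing has a cost exponential in $|\mu|/t$. We pay it by assigning the largest scales to the rare covariates with large $|\langle X,\Theta^*\rangle|$, which is the role of $G_k$. Large covariates therefore give no logarithmic gain here. They do give one in the model of [6], where the contamination probability does not depend on $X$.

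**Theorem 1 (Lower bound).** *Under (C3) and (C4), every profile $F$ satisfies*

$$\mathfrak M(\{F\})\ge c\,\Phi(F),$$

*where $c>0$ depends only on $\delta$ and $K_X$.*

We next describe a matching estimator. Let $\psi_\alpha(x)=\operatorname{sign}(x)(|x|\wedge\alpha)$ be the Huber score. For a probability measure $\pi$ on $[1,\infty)$, let $\psi_\pi=\int\psi_\alpha\,\pi(d\alpha)$ and

$$\mathcal D_n(\Theta)=\sup_{\operatorname{rank}B\le2r}\ \frac1n\sum_{i=1}^n\psi_\pi(Y_i-\langle X_i,\Theta\rangle)\operatorname{sign}\langle X_i,B\rangle .\tag{4}$$

Let $\hat\Theta_\pi$ minimize $\mathcal D_n$ over matrices of rank at most $r$, up to an additive error $\tau$. Since $\mathcal D_n$ is continuous, this choice can be made measurably from a countable dense set.

The supremum over signs in (4) is borrowed from regression depth [9,16]. Choosing a score through a minimax problem goes back to [12]; see [24] for a recent treatment of moment classes. We call $\mathcal F$ *convex* if it is closed under finite mixtures.

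**Theorem 2 (Matching upper bound).** *Assume (C2) and (C3), and put $\mathcal E(\pi)=\sup_{F\in\mathcal F}\int\mathcal E_F\,d\pi$. There are $c_0,C>0$ such that, if $\mathcal E(\pi)\le c_0$, then under every law in $\mathcal P(\mathcal F)$,*

$$\|\hat\Theta_\pi-\Theta^*\|_F\le C\,\mathcal E(\pi)$$

*with probability at least $1-e^{-u}$. If $\mathcal F$ is convex, some $\pi$ satisfies $\mathcal E(\pi)=\Phi(\mathcal F)$. Consequently, under (C2)–(C4), every convex family satisfies*

$$\mathfrak M(\mathcal F)\wedge1\asymp\Phi(\mathcal F),\tag{5}$$

*with constants that do not depend on $\mathcal F$.*

**Remark 2.** The profile $F=\mathsf D_1$ corresponds to uniformly bounded conditional moments, and (5) then gives $\tau^{\min\{\delta/p,1/2\}}$. At the confidence level $u\asymp d_1+d_2$ of [21], this is smaller than (2) by the factor $r^{1/2-\delta/p}$ when $\delta<1$. This special case is the low-rank counterpart of [19,20]. The contribution of (5) is that it covers all other profiles and their convex families.

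## 3. Consequences and examples

### 3.1. Explicit rates

For $0\le\eta\le1$, let $\bar\nu_\eta=\int_\eta^1s_F(v)^p\,dv$. This is the mean of the floored conditional moment after its largest fraction $\eta$ has been set to zero.

**Corollary 1.** *Under (C2)–(C4), for $\delta\le1$ and every profile $F$,*

$$\mathfrak M(\{F\})\wedge1\ \asymp\ 1\wedge\inf_{0\le\eta\le1/2}\ \bar\nu_\eta^{\,1/(1+\delta)}\Big(\eta+\frac{r(d_1+d_2)+u}{n}\Big)^{\delta/(1+\delta)}.$$

The choice $\eta=0$ corresponds to using the average $\nu_\delta$. A positive $\eta$ corresponds to treating the noisiest observations as arbitrary outliers. Although those observations are exactly centered, no estimator improves on the best such trade-off by more than a constant factor.

Next let $\Psi$ be continuous and nondecreasing on $[1,\infty)$, with $\Psi(1)=1$. Assume that

$$K_\Psi^{-1}(y/x)^{\gamma_0}\le\frac{\Psi(y)}{\Psi(x)}\le K_\Psi(y/x)^{\gamma_1}\qquad(1\le x\le y)\tag{6}$$

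for some $K_\Psi\ge1$ and $0<\gamma_0\le\gamma_1<p\wedge2$. The convex family $\mathcal F_\Psi=\{F:\int\Psi\,dF\le2\}$ expresses the constraint $\mathbb E\Psi(S)\le2$.

**Corollary 2 (Integral test).** *Assume (C2)–(C4) and (6). Put $I(A)=1+\int_1^A\Psi(x)x^{-2}dx$, and let $A_\tau\ge1$ solve $\tau A\,I(A)=1$. Then, with constants that also depend on those in (6),*

$$\mathfrak M(\mathcal F_\Psi)\wedge1\asymp 1/I(A_\tau).$$

*In particular, the minimax error tends to zero as $\tau\to0$ if and only if $\int_1^\infty\Psi(x)x^{-2}dx=\infty$.*

| $\Psi(x)$ | Order of $\mathfrak M(\mathcal F_\Psi)\wedge1$ |
|---|---|
| $x^\beta$, $1<\beta<p\wedge2$ | $\tau^{1-1/\beta}$ |
| $x\{\log(ex)\}^a$, $a>-1$ | $\{\log(e/\tau)\}^{-(1+a)}$ |
| $x$ | $1/\log(e/\tau)$ |
| $x/\log(ex)$ | $1/\{1+\log\log(e/\tau)\}$ |
| $x^\beta$, $0<\beta<1$ | $1$ |

**Remark 3.** For $\Psi(x)=x$, the errors in the class are not uniformly integrable. For $\Psi(x)=x/\log(ex)$, the class contains errors with $\mathbb E|\varepsilon|=\infty$. Uniform consistency in these cases therefore does not follow from unconditional moment bounds. For $\Psi(x)=x$, the proof shows that a rate-optimal $\pi$ is proportional to $\mathsf D_1+\alpha^{-1}1_{[1,A_\tau]}(\alpha)\,d\alpha$. It spreads the robustification parameter evenly on the logarithmic scale.

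### 3.2. Two negative examples

The first example shows that a mixture cannot in general be replaced by one deterministic robustification parameter. Let $l_\alpha$ be the Huber loss, with $l_\alpha(0)=0$ and $l_\alpha'=2\psi_\alpha$. The estimator of [21] minimizes a criterion of the form

$$\frac1n\sum_{i=1}^nl_\alpha(Y_i-\langle X_i,\Theta\rangle)+\sum_j\operatorname{pen}(\sigma_j(\Theta)),\tag{7}$$

where $\operatorname{pen}:[0,\infty)\to[0,\infty)$ is nondecreasing.

**Proposition 2.** *Let $X$ have independent standard normal entries, and let $n\ge d_1d_2\ge2$. There is an absolute constant $c>0$ with the following property. For every $\alpha>0$, there is a law satisfying (C1), with $\operatorname{rank}\Theta^*=1$ and $\mathbb ES\le2$, under which the following holds with probability at least $c$: for every nondecreasing penalty, every local minimizer $\hat\Theta$ of (7) satisfies $\|\hat\Theta-\Theta^*\|_F\ge c$.*

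The penalty and its tuning may depend on the data. The parameter $\alpha$ may depend on $n$ and the dimensions, but not on the data.

The second example applies to all estimators, and its distribution does not change with $n$.

**Theorem 3.** *Fix $d_1,d_2$, a design satisfying (C4), and a rank-one matrix $\Theta_1$ with $\|\Theta_1\|_F=1$. For every sequence of estimators $\hat\Theta_n$, there is a law with $\Theta^*\in\{0,\Theta_1\}$ under which $\hat\Theta_n$ does not converge to $\Theta^*$ in probability. The conditional error laws can be taken centered and finitely supported, so that (C1) holds for every $\delta>0$.*

Thus (C1)–(C3) identify $\Theta^*$, but do not by themselves permit consistent estimation. A bound such as (2) requires quantitative control of $\nu(X)$, which [21] imposes implicitly by treating $\nu_\delta$ as a constant.

## 4. Concluding remarks

The functional (3) describes, up to constants and below the baseline noise level, how the distribution of the conditional moments affects trace regression. It gives the optimal replacement for their average and locates the boundary of uniform consistency.

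Two limitations remain. First, the estimator based on (4) uses the rank bound and the family $\mathcal F$, and we have no polynomial-time algorithm for it. Whether (5) can always be attained efficiently is open. Second, because the scale is floored, our results do not quantify possible gains from observations that are much more accurate than the baseline.

## Appendix A. Proofs of the main results

We use the following form of Strassen's theorem ([18]; see [17, Theorem 4.A.5]). *If $\xi$ and $\zeta$ are bounded nonnegative random variables with $\mathbb E(\xi\wedge x)\le\mathbb E(\zeta\wedge x)$ for all $x>0$, then they can be coupled so that $\mathbb E[\xi\mid\zeta]\le\zeta$.*

The first lemma says that a lower bound on $b_F$ improves on passing to the upper quantiles of $F$.

**Lemma 1.** *Suppose that $b_F\ge\varphi$ on $[1,A]$. For $M>1$, put $T=s_F(M^{-p}V)$, $Q=s_F(M^{-p})$ and $a=A/M$. Then $T\ge Q\ge1$, and*

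$$Q\ge a\wedge\tfrac12\varphi M^\delta,\qquad \mathbb E(T\wedge\beta)^p\ge\beta^p\wedge\tfrac12\varphi M^\delta\beta^\delta\quad(0<\beta\le a).\tag{8}$$

**Proof.** Monotonicity of $s_F$ gives $T\ge Q\ge1$. If $\beta\le Q$, then $\mathbb E(T\wedge\beta)^p=\beta^p$. If $Q\le\beta\le a$, split the quantile integral at $M^{-p}$ to obtain

$$\frac{\varphi}{M\beta}\le\mathbb E_F\Big(1\wedge\frac S{M\beta}\Big)^p\le M^{-p}\,\mathbb E\Big(1\wedge\frac T\beta\Big)^p+\Big(\frac Q{M\beta}\Big)^p\le2M^{-p}\,\mathbb E\Big(1\wedge\frac T\beta\Big)^p .$$

Hence $\mathbb E(T\wedge\beta)^p\ge\frac12\varphi M^\delta\beta^\delta$. If $Q\le a$, taking $\beta=Q$ gives $Q\ge\frac12\varphi M^\delta$. □

**Proof of Proposition 1.** In this proof $S\sim F$. Recall that $\varphi\le1$ and $t\le\kappa<1/20$.

*Step 1: the reference law.* Let $A$ be the smallest $\alpha\ge1$ with $v_F(\alpha)\ge\varphi$. If $A>1$, then $v_F\le\varphi$ and $b_F+v_F\ge3\varphi$ on $[1,A]$. If $A=1$, then $b_F(1)=1\ge\varphi$. In both cases,

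$$b_F\ge\varphi\ \text{ on }[1,A],\qquad \sigma^2:=\mathbb E(S\wedge A)^2+\varphi A\ge\frac{\varphi^2}{4\tau}.\tag{9}$$

The second inequality holds because one of the two terms of $v_F(A)$ is at least $\varphi/2$.

Define a magnitude $Z\in[0,A]$ with a label $J\in\{0,1,2\}$ as follows.

- On $\{J=1\}$, let $\mathbb P(J=1,Z\in dz)=4tz^{-2}1_{[1,A]}(z)\,dz$.
- Let $\mathbb P(J=2)=\kappa$. Given $J=2$, let $Z$ have the law of $V(S\wedge A)$, with $V$ independent of $S$.
- With the remaining probability, let $J=0$ and $Z=0$.

Let $P_0$ be the law of $Z$ times an independent variable equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $P_0$ is symmetric, $P_0(\{0\})\ge\frac12$, and $P_0((0,\infty))\le5\kappa/4\le\frac1{16}$.

Fix an integer $k\ge1$ and put

$$L=e^k,\qquad M=e^{qk},\qquad a=A/M,\qquad m_2=\int_{(0,a]}y^2P_0(dy).$$

Thus $M^\delta=L^p$. Let $T\sim G_k$ and $Q$ be as in Lemma 1. The event $\{J=2,V\le1/M\}$ and the event $\{J=1\}$ give

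$$4m_2\ge\frac{\kappa}{3M^3}\,\mathbb E(S\wedge A)^2+4t(a-1)_+ .$$

If $a\ge2$, the last term is at least $2\kappa\varphi A/M$. If $a<2$, then $\varphi A<2M$, and so $\sigma^2\le3M\,\mathbb E(S\wedge A)^2$. In either case,

$$m_2\ge\frac{\kappa\sigma^2}{36M^4}\ge\frac{\kappa\varphi^2}{144\,\tau M^4}.\tag{10}$$

*Step 2: changing the pairing.* Let $\mu\ge0$ satisfy $k(\mu)=k$ and $\mu^2\le m_2$. Negative $\mu$ is handled by reflection. Put

$$\ell=e^{\mu/t}\le L,\qquad \mathsf U_y=\mathsf D_y/|y|,\qquad \vartheta(dh)=m_2^{-1}h^21_{(0,a]}(h)\,P_0(dh).$$

The measure $\mathsf U_y$ has first moment $\operatorname{sign}y$, and $\vartheta$ is a probability measure. By the Cauchy–Schwarz inequality,

$$w:=\mu\int h^{-1}\vartheta(dh)\le\frac{\mu}{4\sqrt{m_2}}\le\frac14 .\tag{11}$$

For every $h>0$ we have the identity of measures

$$\int_1^\ell\mathsf U_{x\wedge h}\,\frac{t\,dx}{x}+\int_1^{h\vee1}\mathsf U_{(\ell z)\wedge h}\,\frac{t\,dz}{z}=\int_1^{h\vee1}\mathsf U_z\,\frac{t\,dz}{z}+\mu\,\mathsf U_h .\tag{12}$$

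Indeed, substituting $x=\ell z$ and using $t\log\ell=\mu$ shows that both sides equal $\int_1^{\ell(h\vee1)}\mathsf U_{x\wedge h}\,t\,dx/x$.

Let $\Lambda$ be the $\vartheta$-average of the first integral in (12). It has first moment $\mu$ and is supported in $(0,L\wedge a]$. Since $1/(x\wedge h)\le1/x+1/h$, its mass is at most $t+w\le\frac12$.

Set $y(z,j,h)=(\ell z)\wedge h$ if $j=1$ and $z\le h$, and set $y(z,j,h)=z$ otherwise. In all cases $y(z,j,h)\ge z$. Define

$$R_{\mu,z,j}=\Lambda+\frac z4\int\big(\mathsf U_{-z}+\mathsf U_{y(z,j,h)}\big)\,\vartheta(dh)+c_{\mu,z,j}\,\mathsf D_0,\tag{13}$$

where the middle term is zero if $z=0$. The middle term has first moment zero and mass at most $\frac12$. We can therefore choose $c_{\mu,z,j}\ge0$ so that $R_{\mu,z,j}$ is a probability law, and this law has mean $\mu$.

Let $P_\mu=\mathbb E\,R_{\mu,Z,J}$, which agrees with the earlier definition when $\mu=0$. On $\{J=1\}$, the factor $z/4$ turns the density of $Z$ into $t/z$. Since $\vartheta$ is supported in $(0,A]$, identity (12) gives

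$$P_\mu=P_0+\mu\int\mathsf U_h\,\vartheta(dh)-w\mathsf D_0 .$$

Thus $dP_\mu/dP_0=1+\mu y/m_2$ on $(0,a]$, the atom at zero loses mass $w$, and nothing else changes. By (11),

$$\mathrm{KL}(P_\mu\|P_0)\le\chi^2(P_\mu\|P_0)=\frac{\mu^2}{m_2}+\frac{w^2}{P_0(\{0\})}\le\frac{2\mu^2}{m_2}.\tag{14}$$

*Step 3: the required moments.* Put

$$W'=1_{\{J=1\}}\big((LZ)\wedge a\big),\qquad W=Z\vee W'\le A .$$

These variables depend on $\mu$ only through $k$. The middle term of (13), evaluated at $(Z,J)$, is supported in $[-W,W]$. Also $\mu\le\sqrt{m_2}\le a$ and $\mu\le tk\le tL$. Hence

$$\int y^p\Lambda(dy)\le\mu(L\wedge a)^\delta\le a^p\wedge tL^p\le Q^p,$$

where the last step uses (8), $t\le\varphi/2$ and $Q\ge1$. Therefore

$$\int|y|^pR_{\mu,Z,J}(dy)\le Q^p+W^p.\tag{15}$$

We claim that

$$\mathbb E(W\wedge\alpha)^p\le\mathbb E(T\wedge\alpha)^p\qquad\text{for all }\alpha>0.\tag{16}$$

For $\alpha\le1$ this follows from $T\ge1$. Let $\alpha>1$, and note that $\int_0^\infty(z\wedge\beta)^pz^{-2}dz=q\beta^\delta$. By (9), and because $T$ stochastically dominates $S$,

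$$\mathbb E(Z\wedge\alpha)^p\le\kappa\,\mathbb E(S\wedge\alpha)^p+4q\kappa\varphi(\alpha\wedge A)^\delta\le(1+4q)\kappa\,\mathbb E(S\wedge\alpha)^p\le\tfrac12\mathbb E(T\wedge\alpha)^p.$$

With $\beta=\alpha\wedge a$, inequality (8) and the bounds $4t\le\frac15$ and $4qt=\varphi/5$ give

$$\mathbb E(W'\wedge\alpha)^p\le(4t\beta^p)\wedge(4qtL\beta^\delta)\le\tfrac12\mathbb E(T\wedge\beta)^p\le\tfrac12\mathbb E(T\wedge\alpha)^p.$$

Adding the last two displays proves (16).

*Step 4: distributing the moments.* By (16) and $W\le A$, Strassen's theorem applies to $W^p$ and $(T\wedge A)^p$. Given $T$, draw $W$ from its conditional law given $T\wedge A$ in that coupling. Then draw $(Z,J)$ from its conditional law given $W$. This defines a kernel $N_k(s;\cdot)$ such that $\int N_k(s;\cdot)G_k(ds)$ is the law of $(Z,J)$. Moreover, for $G_k$-almost every $s$,

$$s\ge Q\qquad\text{and}\qquad\int W^p\,dN_k(s;\cdot)\le s^p .$$

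For these $s$, and for $\mu$ with $k(\mu)=k$ and $\mu^2\le m_2$, put

$$K^0(\mu,s;\cdot)=\int R_{\mu,z,j}\,N_k(s;d(z,j)).$$

For all other $(\mu,s)$ with $k(\mu)=k$, put $K^0(\mu,s;\cdot)=\mathsf D_\mu$. Only countably many kernels $N_k$ are involved, so $K^0$ is jointly measurable.

In the first case, (15) bounds the raw $p$-th moment of $K^0$ by $2s^p$. Thus in all cases $K^0$ has mean $\mu$ and centered $L^p$ norm at most $4s$. Let $K$ be the convolution of $K^0$ with $N(0,1)$. Since $s\ge1$, property (i) follows.

If $\mu^2\le m_2$, then $\bar K_\mu=P_\mu*N(0,1)$, so (14) and data processing give $\mathrm{KL}(\bar K_\mu\|\bar K_0)\le2\mu^2/m_2$. If $\mu^2>m_2$, then $\bar K_\mu=N(\mu,1)$, while $\bar K_0\ge\frac12N(0,1)$. Since $|\mu|\le k$,

$$\mathrm{KL}(\bar K_\mu\|\bar K_0)\le\log2+\mu^2/2\le(1+k^2)\mu^2/m_2 .$$

Combining these bounds with (10) proves (ii) for large enough $C_1$. □

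The next lemma turns a latent variable into a function of the covariate. Random fine partitions are a standard device for this purpose; see [15].

**Lemma 2.** *Assume (C4), let $f$ be a measurable function of $X$ with countably many values, and let $\eta>0$. There is a jointly measurable random function $x\mapsto V_\omega(x)$, with $\omega$ independent of the sample, such that:*

*(i) for every $\omega$, the variable $V_\omega(X)$ is uniform and independent of $f(X)$;*

*(ii) after averaging over $\omega$, the law of $(X_i,V_\omega(X_i))_{i\le n}$ is within total variation $\eta$ of that of $(X_i,V_i)_{i\le n}$, where the $V_i$ are independent uniforms, independent of the covariates.*

**Proof.** The conditional law of $X$ on each level set of $f$ with positive probability is atomless. Hence there is a Borel function $\zeta$, with values in $[0,1)$, such that $\zeta(X)$ is uniform and independent of $f(X)$. Take an integer $N\ge n^2/\eta$ and independent uniforms $\omega_0,\dots,\omega_{N-1}$. Let $V_\omega(x)$ be the fractional part of $N\zeta(x)+\omega_{\lfloor N\zeta(x)\rfloor}$. Then (i) holds.

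Given the covariates, the variables $V_\omega(X_i)$ are independent uniforms unless two of the indices $\lfloor N\zeta(X_i)\rfloor$ coincide. That event has probability at most $n^2/N$, which proves (ii). □

**Proof of Theorem 1.** Put $\Gamma=2e^{pq}$ and $F'=(1-\Gamma^{-1})\mathsf D_1+\Gamma^{-1}F$. Then $\mathcal E_{F'}\ge\mathcal E_F/\Gamma$. Apply Proposition 1 to $F'$, so that $\varphi\ge\Phi(F)/(3\Gamma)$.

Consider matrices $B$ with $\operatorname{rank}B\le r$ and $\|B\|_F\le\gamma\varphi$, where $\gamma>0$ is a small constant. Write $\mu_x=\langle x,B\rangle$ and $k_x=k(\mu_x)\le1+|\mu_x|/t$. By (C3), for small enough $\gamma$,

$$\mathbb E\exp\{(pq\vee2C_1)|\mu_X|/t\}\le2 .\tag{17}$$

*Step 1: admissible laws.* Apply Lemma 2 with $f(x)=k_x$, and put $s_\omega(x)=s_{F'}(e^{-pqk_x}V_\omega(x))$. Let $P_{B,\omega}$ be the law under which

$$C_1Y\mid X=x\ \sim\ K(\mu_x,s_\omega(x);\cdot).$$

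By Proposition 1(i), this law satisfies (C1) with $\Theta^*=B/C_1$ and $S\le s_\omega(X)$. For $s\ge1$, Lemma 2(i) and (17) give

$$\mathbb P(s_\omega(X)>s)\le\mathbb E\,e^{pqk_X}\,F'((s,\infty))\le\Gamma F'((s,\infty))=F((s,\infty)).$$

Thus $P_{B,\omega}\in\mathcal P(\{F\})$ for every $\omega$.

Let $\bar P_B$ be the law under which $C_1Y\mid X=x\sim\bar K_{\mu_x}$. By Lemma 2(ii), the average of $P_{B,\omega}^{\otimes n}$ over $\omega$ is within total variation $\eta$ of $\bar P_B^{\otimes n}$. Since $\eta$ is arbitrary, an estimator attaining radius $\varrho$ over $\mathcal P(\{F\})$ satisfies

$$\bar P_B^{\otimes n}\big(\|\hat\Theta-B/C_1\|_F>\varrho\big)\le e^{-u}\tag{18}$$

for all the matrices $B$ considered.

*Step 2: testing.* Proposition 1(ii), the Cauchy–Schwarz inequality, (17) and (C3) give

$$\mathrm{KL}(\bar P_B^{\otimes n}\|\bar P_0^{\otimes n})\le n\tau\varphi^{-2}\,\mathbb E[e^{C_1k_X}\mu_X^2]\le C\gamma^2(d_r+u).\tag{19}$$

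We now use the standard testing bounds of [22, Chapter 2].

Suppose that $d_r\le32u$. Take $0$ and a rank-one matrix of norm $\gamma\varphi$. For small $\gamma$, (19) is at most $u/4$. By the Bretagnolle–Huber inequality, every test between the two laws has maximal error probability at least $\frac14e^{-u/4}>e^{-u}$. Hence (18) forces $\varrho\ge\gamma\varphi/(2C_1)$.

Suppose that $d_r>32u$. By transposition we may assume $d_1\ge d_2$. Put $m=rd_1\ge d_r/2>32$. The Varshamov–Gilbert lemma gives at least $2^{m/8}$ matrices, supported on the first $r$ columns and with entries in $\{0,\gamma\varphi/\sqrt m\}$, whose pairwise distances are at least $\gamma\varphi/\sqrt8$. By Fano's inequality and (19), every test among them has maximal error probability at least

$$1-\frac{4C\gamma^2m+\log2}{(m/8)\log2}\ge\frac12>e^{-u}$$

for small $\gamma$. Hence $\varrho\ge\gamma\varphi/(2\sqrt8\,C_1)$.

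In both cases $\varrho\ge c\,\Phi(F)$. □

For the upper bound, let $\mathcal H$ be the class of sets $\{x:\langle x,B\rangle>s\}$ with $\operatorname{rank}B\le2r$ and $s\in\mathbb R$. Write $\mathbb E_n$ for the sample average.

**Lemma 3.** *For a bounded measurable function $g=g(\varepsilon)$, with probability at least $1-e^{-u}/2$,*

$$\sup_{H\in\mathcal H}\big|(\mathbb E_n-\mathbb E)[g\,1_H(X)]\big|\le C\big(\sqrt\tau\,\|g\|_{L^2}+\tau\|g\|_\infty\big).$$

**Proof.** Write $B=B_1B_2^\top$, with $2r$ columns in each factor. Membership in $H$ is then one polynomial inequality of bounded degree with $2d_r+1$ real parameters. Such a class has VC dimension at most $Cd_r$ [10]. The class is also pointwise measurable: approximate $B$ from a countable dense set, and let rational thresholds decrease to $s$ more slowly.

For any probability measure $\mathsf Q$, apply the VC covering bound [23, Theorem 2.6.4] to the measure proportional to $g^2\mathsf Q$. It shows that $\{g1_H\}$ has $L^2(\mathsf Q)$ covering number at most $(C/x)^{Cd_r}$ at radius $x\|g\|_{L^2(\mathsf Q)}$, for $0<x<1$. The uniform entropy inequality [23, Theorem 2.14.1] then bounds the expected supremum by $C\sqrt{d_r/n}\,\|g\|_{L^2}$.

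By Bousquet's inequality [2], with probability at least $1-e^{-x}$, the supremum is at most twice its mean plus $C(\|g\|_{L^2}\sqrt{x/n}+\|g\|_\infty x/n)$. Take $x=u+\log2$. □

**Proof of Theorem 2.** Write $\mathcal E=\mathcal E(\pi)$, and let $F\in\mathcal F$ dominate the law of $S$.

*Step 1: scalar bounds.* Conditional centering gives

$$|\mathbb E[\psi_\alpha(\varepsilon)\mid X]|\le\alpha\wedge\alpha^{-\delta}S^p=\alpha^{-\delta}(S\wedge\alpha)^p.$$

The conditional second moment of $\psi_\alpha(\varepsilon)$ is at most $(S\wedge\alpha)^2$ if $p\ge2$. If $p<2$, it is at most $\alpha^{2-p}(S\wedge\alpha)^p$, and we use $\sqrt{\tau\alpha b_F(\alpha)}\le\tau\alpha+b_F(\alpha)$. Together with the conditional Markov inequality, this yields, for $\alpha\ge1$,

$$\mathbb E\big|\mathbb E[\psi_\alpha(\varepsilon)\mid X]\big|\le b_F(\alpha),\qquad \sqrt\tau\,\|\psi_\alpha(\varepsilon)\|_{L^2}\le\mathcal E_F(\alpha),\qquad \mathbb P(|\varepsilon|>\alpha/2)\le2^pb_F(\alpha).$$

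Put $g_1=\psi_\pi(\varepsilon)$ and $g_2=\pi([2|\varepsilon|,\infty))\in[0,1]$. Integrating over $\pi$ gives

$$\mathbb E\big|\mathbb E[g_1\mid X]\big|\le\mathcal E,\qquad\sqrt\tau\,\|g_1\|_{L^2}\le\mathcal E,\qquad\tau\|g_1\|_\infty\le\mathcal E,\qquad\mathbb E(1-g_2)\le2^p\mathcal E .\tag{20}$$

*Step 2: the estimation error.* We work on the event, of probability at least $1-e^{-u}$, on which Lemma 3 holds for both $g_1$ and $g_2$. The function $\operatorname{sign}\langle\cdot,B\rangle$ is a difference of indicators of two sets in $\mathcal H$. Hence (20) gives $\mathcal D_n(\Theta^*)\le C\mathcal E$.

By (C2), (C3) and the Paley–Zygmund inequality, there are $c_1,c_2>0$ with $\mathbb P(|\langle X,B\rangle|>c_1\|B\|_F)\ge c_2$ for all $B\ne0$. Since $\sqrt\tau\le\mathcal E\le c_0$, for small enough $c_0$ we have

$$\mathbb E_n\big[g_2\,1\{|\langle X,B\rangle|>c_1\|B\|_F\}\big]\ge c_2-2^p\mathcal E-C\sqrt\tau\ge c_2/2\tag{21}$$

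for all nonzero $B$ of rank at most $2r$.

Every $\psi_\alpha$ is nondecreasing. If $\alpha\ge1\vee2|\varepsilon|$, it has slope one on $[\varepsilon-\frac12,\varepsilon+\frac12]$. Therefore

$$\{\psi_\pi(\varepsilon)-\psi_\pi(\varepsilon-x)\}\operatorname{sign}x\ge g_2\,(|x|\wedge\tfrac12).$$

Take $x=\langle X_i,\Delta\rangle$ with $\Delta=\hat\Theta_\pi-\Theta^*$, and average over $i$. Using (21), and $B=\pm\Delta$ in (4), we obtain

$$\frac{c_2}2\Big(c_1\|\Delta\|_F\wedge\frac12\Big)\le\mathcal D_n(\Theta^*)+\mathcal D_n(\hat\Theta_\pi)\le2\mathcal D_n(\Theta^*)+\tau\le C\mathcal E .$$

For small enough $c_0$, this gives $\|\Delta\|_F\le C\mathcal E$.

*Step 3: the choice of $\pi$.* Since $\mathcal E_F(1)\le3$ and $\mathcal E_F(\alpha)\ge\tau\alpha$, the infimum in (3) can be restricted to $[1,3/\tau]$. The probability measures on this interval form a weakly compact convex set. The map $(\pi,F)\mapsto\int\mathcal E_F\,d\pi$ is continuous and affine in $\pi$, and concave in $F$. For convex $\mathcal F$, Fan's minimax theorem [8] therefore gives

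$$\min_\pi\sup_{F\in\mathcal F}\int\mathcal E_F\,d\pi=\sup_{F\in\mathcal F}\min_\pi\int\mathcal E_F\,d\pi=\Phi(\mathcal F).$$

This proves the upper bound in (5) when $\Phi(\mathcal F)\le c_0$, and otherwise that bound is trivial. The lower bound follows from Theorem 1 and $\Phi(\mathcal F)\le3$. □

**Proof of Corollary 1.** For $p\le2$ we have $\mathbb E_F(S\wedge\alpha)^2\le\alpha b_F(\alpha)$. Hence

$$\mathcal E_F(\alpha)\asymp b_F(\alpha)+\tau\alpha=\min_{0\le\eta\le1}\{\alpha(\eta+\tau)+\alpha^{-\delta}\bar\nu_\eta\},$$

where the minimum is attained at $\eta=F((\alpha,\infty))$.

For $\eta>\frac12$, the expression in braces exceeds $\frac12$. For $\eta\le\frac12$, it is at least $\bar\nu_\eta^{1/p}(\eta+\tau)^{\delta/p}$ by the weighted arithmetic–geometric mean inequality. If $\bar\nu_\eta<\infty$, it is at most four times this quantity at $\alpha=\{3\bar\nu_\eta/(\eta+\tau)\}^{1/p}$. This $\alpha$ is at least $1$ because $\bar\nu_\eta\ge\frac12$. Now use $\Phi(F)\le3$ and (5). □

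**Proof of Corollary 2.** Write $A=A_\tau$ and $I=I(A)$, so that $\tau A=1/I$.

For the lower bound, let $F$ have density $1/(Ix^2)$ on $[1,A]$, with its remaining mass at $1$. Then $F\in\mathcal F_\Psi$. For $1\le\alpha\le A/2$ we have $b_F(\alpha)\ge\alpha F([\alpha,\infty))\ge1/(2I)$. For $\alpha>A/2$ we have $\tau\alpha\ge1/(2I)$. Thus $\Phi(\mathcal F_\Psi)\ge1/(2I)$.

For the upper bound, put $p'=p\wedge2$ and $b'_F(\alpha)=\alpha\,\mathbb E_F(1\wedge S/\alpha)^{p'}$. Since $b_F\le b_F'$ and $\mathbb E_F(S\wedge\alpha)^2\le\alpha b'_F(\alpha)$, we have $\mathcal E_F(\alpha)\le\frac32\{b_F'(\alpha)+\tau\alpha\}$. Take

$$\pi=I^{-1}\big\{\mathsf D_1+\Psi(\alpha)\alpha^{-2}1_{[1,A]}(\alpha)\,d\alpha\big\}.$$

For $s\ge1$, splitting the integral at $s$ and using (6) gives

$$\int_1^\infty\Big(1\wedge\frac s\alpha\Big)^{p'}\Psi(\alpha)\,\frac{d\alpha}\alpha\le K_\Psi\Big(\frac1{\gamma_0}+\frac1{p'-\gamma_1}\Big)\Psi(s).$$

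Thus $\int b'_F\,d\pi\le C/I$ for every $F\in\mathcal F_\Psi$. Also $\int\tau\alpha\,d\pi\le1/I$. Hence $\Phi(\mathcal F_\Psi)\le\mathcal E(\pi)\le C/I$, and (5) gives the rate. The last assertion follows because $A_\tau\to\infty$ as $\tau\to0$. □

**Proof of Proposition 2.** Put $m=(2\alpha\vee1)\wedge n$ and $\theta=\alpha\wedge\frac12$. Let $Z=X_{11}$, and let $E$ be an event of probability $1/m$ determined by another entry of $X$. Let $\xi$ be independent of $X$, equal to $1$ with probability $\frac23$ and to $-2$ otherwise. Define

$$Y=(\alpha/\theta)Z+\varepsilon,\qquad\varepsilon=-\tfrac m2\,\xi\operatorname{sign}(Z)\,1_E .$$

Then (C1) holds, $\Theta^*$ has rank one, and $S\le1\vee m1_E$. In particular, $\mathbb ES\le2$.

Let $T=-n^{-1}\sum_i\psi_\alpha(\varepsilon_i)Z_i$. We claim that $\mathbb P(T\ge c\theta)\ge c$.

If $2\alpha\le n$, every nonzero error has magnitude at least $\alpha$, and $\theta=\alpha/m$. Then $\mathbb ET=\frac\theta3\sqrt{2/\pi}$ and $\operatorname{Var}T\le\alpha^2/(nm)\le\theta^2$. The claim follows from $\mathbb P(T\ge\mathbb ET/2)\ge(\mathbb ET)^2/(4\mathbb ET^2)$.

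If $2\alpha>n$, then $m=n$ and $\theta=\frac12$. With probability bounded below, exactly one observation lies in $E$, and it has $\xi=1$ and $|Z|\ge1$. In that case $T\ge\frac12$, which proves the claim.

Next, for all $i$ and $x$,

$$|\psi_\alpha(\varepsilon_i-x)-\psi_\alpha(\varepsilon_i)|\le8\theta|x|.\tag{22}$$

For $\alpha\ge\frac14$ this follows from the Lipschitz property. For $\alpha<\frac14$ we have $m=1$ and $|\varepsilon_i|\ge\frac12$. The left side then vanishes when $|x|\le\frac14$, and it never exceeds $2\alpha$.

Let $\hat\Theta$ be a local minimizer of (7). Replacing $\hat\Theta$ by $s\hat\Theta$ with $0<s<1$ does not increase the penalty. Hence the derivative of the loss along this ray is nonpositive at $s=1$. Write $x_i=\langle X_i,\hat\Theta-\Theta^*\rangle$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. By (22),

$$0\le\frac1n\sum_i\psi_\alpha(\varepsilon_i-x_i)\Big(\frac\alpha\theta Z_i+x_i\Big)\le\frac\alpha\theta\big(-T+8\theta\|x\|_n\|Z\|_n\big)+\alpha\|x\|_n .$$

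Thus $T\le\theta\|x\|_n(8\|Z\|_n+1)$.

The $n\times d_1d_2$ Gaussian design matrix has expected operator norm at most $2\sqrt n$. By Markov's inequality, its norm is at most $C\sqrt n$ outside an event of probability $c/2$. On that complement, $\|Z\|_n\le C$ and $\|x\|_n\le C\|\hat\Theta-\Theta^*\|_F$. Intersecting with $\{T\ge c\theta\}$ proves the result, after decreasing $c$. Neither event depends on the penalty. □

**Proof of Theorem 3.** Suppose that $\hat\Theta_n$ is consistent under every law of the stated kind. We construct centered, finitely supported kernels $K_j(x;\cdot)$ for $Y$ given $X=x$, together with increasing sample sizes $n_j$. Start from $K_0=\mathsf D_0$ and $n_0=1$.

Given $K_{j-1}$ and $n_{j-1}$, put $\eta_j=2^{-j}/(10n_{j-1})$ and $y_j(x)=\langle x,\Theta_1\rangle/\eta_j$. The kernel

$$(1-\eta_j)K_{j-1}(x;\cdot)+\eta_j\mathsf D_{y_j(x)}$$

is finitely supported and has mean $\langle x,\Theta_1\rangle$. By consistency, there is $n_j>n_{j-1}$ such that the event $E_j=\{\|\hat\Theta_{n_j}\|_F>\frac12\}$ has probability at least $0.9$ under this kernel.

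Apply Lemma 2 with constant $f$, sample size $n_j$ and $\eta=0.1$. For every $\omega$, the set $B_j=\{x:V_\omega(x)<\eta_j\}$ has design probability $\eta_j$. For some $\omega$, the event $E_j$ has probability at least $0.8$ under the kernel equal to $\mathsf D_{y_j(x)}$ on $B_j$ and to $K_{j-1}$ elsewhere. Fix such an $\omega$, put $\gamma_j=1/(10n_j)$, and define

$$K_j(x;\cdot)=\begin{cases}(1-\gamma_j)\,\mathsf D_{y_j(x)}+\gamma_j\,\mathsf D_{-y_j(x)(1-\gamma_j)/\gamma_j},&x\in B_j,\\ K_{j-1}(x;\cdot),&x\notin B_j.\end{cases}$$

This kernel is centered. Under it, $E_j$ has probability at least $0.8-n_j\gamma_j=0.7$.

Since $\sum_j\eta_j<\infty$, almost every $x$ belongs to only finitely many $B_j$. Hence $K_j(x;\cdot)$ is eventually equal to a centered, finitely supported law $K_\infty(x;\cdot)$. The kernels $K_\infty$ and $K_j$ differ on a set of design probability at most $\sum_{i>j}\eta_i\le1/(10n_j)$.

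Under $K_\infty$ we therefore have $\Theta^*=0$ and $\mathbb P(E_j)\ge0.6$ for every $j$. This contradicts consistency. □

## References

[1] Y. Baraud, G. Maillard, Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression, arXiv:2506.00852, 2025.

[2] O. Bousquet, Concentration inequalities for sub-additive functions using the entropy method, in: Stochastic Inequalities and Applications, Birkhäuser, 2003, pp. 213–247.

[3] S. Compton, G. Valiant, Near-optimal mean estimation with unknown, heteroskedastic variances, in: Proc. 56th ACM Symposium on Theory of Computing, 2024.

[4] B. Davis, Hardy spaces and rearrangements, Trans. Am. Math. Soc. 261 (1980) 211–233.

[5] L. Devroye, M. Lerasle, G. Lugosi, R.I. Oliveira, Sub-Gaussian mean estimators, Ann. Stat. 44 (2016) 2695–2725.

[6] I. Diakonikolas, C. Gao, D.M. Kane, A. Pensia, D. Xie, Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228, 2026.

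[7] J. Fan, Q. Li, Y. Wang, Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions, J. R. Stat. Soc. B 79 (2017) 247–265.

[8] K. Fan, Minimax theorems, Proc. Natl. Acad. Sci. USA 39 (1953) 42–47.

[9] C. Gao, Robust regression via mutivariate regression depth, Bernoulli 26 (2020) 1139–1170.

[10] P.W. Goldberg, M.R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995) 131–148.

[11] Y. Han, A. Shetty, J. Shkrob, An empirical Bayes perspective on heteroskedastic mean estimation, arXiv:2603.13499, 2026.

[12] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Stat. 35 (1964) 73–101.

[13] Y. Li, M. Neykov, Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions, arXiv:2611.17744, 2026.

[14] G. Puccetti, P. Rigo, B. Wang, R. Wang, Centers of probability measures without the mean, J. Theor. Probab. 32 (2019) 1482–1501.

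[15] J.M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Stat. Med. 16 (1997) 285–319.

[16] P.J. Rousseeuw, M. Hubert, Regression depth, J. Am. Stat. Assoc. 94 (1999) 388–402.

[17] M. Shaked, J.G. Shanthikumar, Stochastic Orders, Springer, 2007.

[18] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Stat. 36 (1965) 423–439.

[19] Q. Sun, W.-X. Zhou, J. Fan, Adaptive Huber regression, J. Am. Stat. Assoc. 115 (2020) 254–265.

[20] A. Tajdini, J.C.H. Lee, J. Scarlett, K. Jamieson, Optimal linear regression without a variance, arXiv:2611.27983, 2026.

[21] X. Tan, L. Peng, H. Lian, X. Liu, Adaptive Huber trace regression with low-rank matrix parameter via nonconvex regularization, J. Complex. 85 (2024) 101871.

[22] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

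[23] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[24] B.P.G. van Parys, B. Zwart, Optimal estimators for heavy-tailed mean estimation via convex analysis, arXiv:2606.27899, 2026.
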